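# Global Convergence and Cycling of the Diagonalized BFGS Multiplier Method for Linearly Constrained Uniformly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method converges from any start on a uniformly convex function, and the multiplier method converges from any start on a convex program. We ask whether the diagonalized multiplier method, which takes one BFGS step per multiplier update, inherits this property. We consider linear equality constraints, a smooth uniformly convex objective with bounded Hessian, and Armijo backtracking on the augmented Lagrangian. With the Hestenes-Powell update the method converges globally when the penalty constant $c$ is small. On a fixed problem in two variables, however, it has a cycle for every sufficiently large $c$, provided the Armijo constant is at most $1/30$. With the projection update it converges globally when $c$ is large. With the Newton update it converges globally and q-superlinearly for every $c\ge0$. With the Buys update and certain line search parameters, a single problem has a cycle for every $c\ge0$. No bound on the BFGS matrices is assumed.

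**1. Introduction.** We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=N^tx-b=0, \tag{1.1}$$

where $f:R^n\to R$ is smooth and uniformly convex with bounded Hessian, and the $n\times m$ matrix $N$ has rank $m$. Its augmented Lagrangian is

$$L(x,\lambda,c)=f(x)+g(x)^t\lambda+\tfrac c2\,g(x)^tg(x).$$

We use Tapia's diagonalized multiplier method (DMM) [15] with the BFGS update and a line search. Given $x_0$, $\lambda_0$ and a symmetric positive definite $B_0$, it computes for $k=0,1,\dots$

$$\lambda_{k+1}=U(x_k,\lambda_k,B_k), \tag{1.2}$$

$$B_kd_k=-r_k,\qquad r_k=\nabla_xL(x_k,\lambda_{k+1},c), \tag{1.3}$$

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.4}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^tB_k}{s_k^tB_ks_k}+\frac{y_ky_k^t}{y_k^ts_k},\qquad y_k=\nabla_xL(x_{k+1},\lambda_{k+1},c)-r_k. \tag{1.5}$$

For fixed $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$, the step length $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ for which

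$$\delta_k:=L(x_k,\lambda_{k+1},c)-L(x_k+s_k,\lambda_{k+1},c)\ \ge\ -\sigma r_k^ts_k. \tag{1.6}$$

If $s_k=0$ we put $B_{k+1}=B_k$. The four classical choices of $U(x,\lambda,B)$ are the Hestenes-Powell, projection, Buys and Newton updates. In that order they are

$$\lambda+cg(x), \tag{1.7}$$

$$-(N^tN)^{-1}N^t\nabla f(x), \tag{1.8}$$

$$\lambda+(N^tB^{-1}N)^{-1}g(x), \tag{1.9}$$

$$\lambda+(N^tB^{-1}N)^{-1}\big(g(x)-N^tB^{-1}\nabla_xL(x,\lambda,c)\big). \tag{1.10}$$

Fontecilla, Steihaug and Tapia [6] proved local convergence for all four and compared them by how large $c$ must be. In their theory a large $c$ is always sufficient, and the Hestenes-Powell update appears to need the largest.

There is reason to expect more than local convergence on (1.1). If $\lambda$ is frozen, the DMM is the BFGS method, which converges globally by the theorem of Powell [13], extended to backtracking by Byrd and Nocedal [2]. If $L$ is minimized completely between updates (1.7), we have the multiplier method, which converges globally for every $c>0$ (Rockafellar [14]). We ask which updates, and which $c$, preserve global convergence when the two processes are interleaved.

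Call the DMM *globally convergent* if $(x_k,\lambda_k)$ tends to the solution and its multiplier for every $x_0$, $\lambda_0$ and $B_0$. Our results are as follows.

| Update | Small $c>0$ | Large $c$ |
|---|---|---|
| Hestenes-Powell | globally convergent | can cycle |
| Projection | not settled | globally convergent |
| Buys | can cycle | can cycle |
| Newton | globally convergent | globally convergent |

The positive entries hold for all $\sigma$ and $\beta$, with thresholds that do not depend on the starting data. The last two rows hold for every $c\ge0$. The Hestenes-Powell cycle requires $\sigma\le1/30$, which includes the customary value $10^{-4}$, and it never backtracks. The Buys cycle requires $\sigma\le1/5$ and one particular $\beta$. The cycles start from specially chosen data, and we do not claim that they attract.

Thus for the Hestenes-Powell update, raising $c$ can destroy global convergence. For the Newton update no penalty term is needed at all: backtracking on the ordinary Lagrangian suffices.

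We now relate this to earlier work. Glad [7] analyzed (1.7), (1.8) and (1.10) locally and considered modifications of the algorithms that ensure global convergence. Our concern is the unmodified iteration. Other augmented Lagrangian methods with one step per update control the matrix in (1.3). Xu [16] uses a sufficiently large multiple of the identity. Eisen, Mokhtari and Ribeiro [5] treat the penalty Hessian exactly and use a regularized dual matrix.

Global convergence with BFGS matrices is known for the convex interior point method of Armand, Gilbert and Jan-Jégou [1], which searches on an exact penalty function. It is also known for a linearly constrained method that is equivalent to BFGS on the reduced problem [8]. In the DMM the iterates are infeasible and the function being searched changes at every step.

Chamberlain [3] found cycles in other variable metric methods for constrained problems. The BFGS counterexamples of Dai [4] and Mascarenhas [12] are nonconvex, and the uniformly convex counterexample of Liu et al. [11] concerns DFP. From these examples we take the idea of prescribing the iterates first and fitting the objective afterwards. Our convergence proofs use the potential of Byrd and Nocedal [2], scaled as in Jin, Jiang and Mokhtari [10]. Theorem 3.1 also uses the sum of primal and dual gaps that Hong and Luo [9] employed for small dual steps.

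Section 2 contains the assumptions and the estimates that hold for every multiplier update. Section 3 proves the convergence theorems and Section 4 constructs the cycles. Section 5 treats unit steps and superlinear convergence.

**2. Preliminaries.** We write $|\cdot|$ for the $l_2$ norm and $C$ for constants independent of $k$. Our standing assumptions are these.

**A1.** $f\in C^2(R^n)$, and $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$, with $\mu>0$.

**A2.** The smallest singular value $\varrho$ of $N$ is positive.

**A3.** $\nabla^2f$ is Lipschitz continuous near the solution $x_*$.

Assumption A3 is used only in Section 5. Let $\lambda_*$ be the multiplier at $x_*$, and put

$$\kappa=M/\mu,\qquad \eta=\sigma\beta/\kappa,\qquad A=\mu I+cNN^t,\qquad \|s\|=|A^{1/2}s|,\qquad\|r\|_*=|A^{-1/2}r|.$$

Then $A\preceq\nabla_x^2L\preceq\kappa A$ for every $c\ge0$. Let $x(\lambda)$ minimize $L(\cdot,\lambda,c)$, let $D(\lambda)$ be the minimum value, and let $G(x,\lambda)=L(x,\lambda,c)-D(\lambda)$. The usual inequalities for uniformly convex functions give

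$$\|x-x(\lambda)\|^2\le2G(x,\lambda)\le\|\nabla_xL(x,\lambda,c)\|_*^2\le2\kappa\,G(x,\lambda). \tag{2.1}$$

The first lemma adapts the argument of [2] and [10].

LEMMA 2.1. *For any multiplier update there are numbers $\omega_k\in(0,1)$ and $\psi_0\ge0$ such that for all $k$*

$$\sum_{j<k}\log\frac1{\omega_j}\le\psi_0+k\log(e\kappa),\qquad\sum_{j<k}\omega_j\ge\frac{k-\psi_0}{e\kappa}, \tag{2.2}$$

$$\alpha_k\ge\beta\omega_k,\qquad\delta_k\ge\eta\,\omega_k\|r_k\|_*^2,\qquad\delta_k\ge\tfrac\sigma2\|s_k\|^2, \tag{2.3}$$

$$\alpha_k\|r_k\|_*^2\le C(k+1)\delta_k. \tag{2.4}$$

*Proof.* Steps (1.3)-(1.6) are invariant under linear changes of $x$, so we may take $A=I$. Then $y_k^ts_k\ge|s_k|^2$ and $|y_k|^2\le\kappa y_k^ts_k$. In particular every $B_k$ is positive definite. Let

$$\psi_k=\operatorname{tr}(B_k/\kappa)-\log\det(B_k/\kappa)-n\ \ge0.$$

If $s_k=0$, take $\omega_k=1/e$; then (2.3) and (2.4) are trivial. Otherwise put

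$$t_k=\frac{|B_ks_k|^2}{\kappa\,s_k^tB_ks_k},\qquad q_k=\frac{s_k^tB_ks_k}{\kappa|s_k|^2},\qquad\omega_k=q_ke^{-t_k}.$$

Since $q_k\le t_k$, we have $\omega_k\le\min(1/e,\ q_k,\ q_k/t_k,\ 1/t_k)$. The trace of (1.5) and the identity

$$\det B_{k+1}=\det B_k\cdot y_k^ts_k/s_k^tB_ks_k \tag{2.5}$$

give $\psi_{k+1}\le\psi_k+1-t_k+\log(\kappa q_k)$. In either case $\psi_{k+1}\le\psi_k+\log(e\kappa\omega_k)$, and summing gives the first part of (2.2). The arithmetic-geometric mean inequality and $ke^{-\psi_0/k}\ge k-\psi_0$ give the second.

The Hessian bound shows that every step length $\alpha\le q_k$ satisfies (1.6). Hence

$$\alpha_k\ge\min(1,\beta q_k),\qquad\delta_k\ge\sigma\alpha_kd_k^tB_kd_k=\frac{\sigma\alpha_k|r_k|^2}{\kappa t_k}. \tag{2.6}$$

This proves the first two parts of (2.3). The third follows from (1.6) and $0\ge-\delta_k\ge r_k^ts_k+|s_k|^2/2$. Finally, (2.2) gives

$$t_k\le2(t_k-\log t_k)\le2\log(1/\omega_k)\le C(k+1),$$

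so (2.6) implies (2.4). $\square$

The next result is Theorem 3.2 of Byrd and Nocedal [2].

LEMMA 2.2. *Let $B_k$ be generated from a positive definite $B_0$ by the BFGS formula, using any pairs with $y_k^ts_k>0$. Suppose that $\sum|y_k-A_*s_k|/|s_k|<\infty$ for a symmetric positive definite $A_*$. Then $B_k$ and $B_k^{-1}$ are bounded, and $|(B_k-A_*)s_k|/|s_k|\to0$.*

The last two lemmas serve the examples.

LEMMA 2.3. *If $n=2$, then $B_{k+1}$ is the only symmetric matrix that satisfies $B_{k+1}s_k=y_k$ and (2.5).*

*Proof.* Write the quadratic form in a basis whose first vector is $s_k$. The secant equation fixes three entries, the leading one being $y_k^ts_k>0$. The determinant then fixes the fourth. $\square$

LEMMA 2.4. *Suppose finitely many points $z_i$, values $\varphi_i$ and vectors $p_i$ satisfy $\varphi_j>\varphi_i+p_i^t(z_j-z_i)$ for $i\ne j$. Let $W$ be a finite set outside the convex hull of the $z_i$, and let $\bar\varphi$ be any number. Then some $C^\infty$ function $\varphi$ satisfying A1, for suitable $\mu$ and $M$, has $\varphi(z_i)=\varphi_i$, $\nabla\varphi(z_i)=p_i$, and $\varphi\ge\bar\varphi$ on $W$.*

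*Proof.* For small $\epsilon>0$ the affine functions

$$l_i(z)=\varphi_i+p_i^t(z-z_i)+\epsilon|z-z_i|^2-\epsilon|z|^2$$

satisfy $l_i(z_i)>l_j(z_i)$ for $j\ne i$. For each point of $W$, separation gives another affine function that exceeds $\bar\varphi$ there and is less than $l_i(z_i)$ at every $z_i$.

Let $l$ be the maximum of all these functions. Convolve $l$ with an even smooth probability density of small support. The result is convex, has bounded Hessian, is at least $l$, and equals $l_i$ near $z_i$. Adding $\epsilon|z|^2$ gives $\varphi$. $\square$

**3. Global convergence.** We begin with the Hestenes-Powell update and allow its step to be damped. Put

$$\ell_-=\frac{\varrho^2}{M+c\varrho^2},\qquad\ell_+=\frac{|N|^2}{\mu+c|N|^2},\qquad\chi=\frac{\ell_-}{\ell_+}\in\Big[\frac{\varrho^2}{\kappa|N|^2},\,1\Big].$$

We have $\nabla D(\lambda)=g(x(\lambda))$, and the eigenvalues of $-\nabla^2D=N^t(\nabla_x^2L)^{-1}N$ lie in $[\ell_-,\ell_+]$. Also $|N^ts|^2\le\ell_+\|s\|^2$ for all $s$.

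THEOREM 3.1. *Let $U=\lambda+hg(x)$, where*

$$0<h\ell_+\le\tfrac\eta2(e\kappa)^{-8/\chi}. \tag{3.1}$$

*Then the DMM is globally and r-linearly convergent. In particular, this holds for the Hestenes-Powell update (1.7) whenever*

$$0<c\le\frac{\eta\mu}{2|N|^2}\,(e\kappa)^{-8\kappa|N|^2/\varrho^2}.$$

*Proof.* Let $\epsilon=h\ell_+$, so that $\epsilon\le\frac14$. Let $\Delta(\lambda)=D(\lambda_*)-D(\lambda)$ and $V=G+\Delta$. Consider a multiplier step $\lambda_+=\lambda+hg$, where $g=g(x)$, and let $\bar g=\nabla D(\lambda)$. Then

$$\begin{aligned}V(x,\lambda_+)-V(x,\lambda)&=h|g|^2-2\big(D(\lambda_+)-D(\lambda)\big)\\&\le h|g-\bar g|^2-h|\bar g|^2+\epsilon h|g|^2\\&\le(1+2\epsilon)h|g-\bar g|^2-(1-2\epsilon)h|\bar g|^2.\end{aligned}$$

By (2.1), $h|g-\bar g|^2\le2\epsilon G$. By the uniform concavity of $D$, $h|\bar g|^2\ge2\chi\epsilon\Delta$. The multiplier step therefore raises $V$ by at most $3\epsilon G-\chi\epsilon\Delta$.

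Let $G_k,\Delta_k,V_k$ be the values at $(x_k,\lambda_{k+1})$. By (2.1) and (2.3), the step in $x$ lowers $G_k$ by at least $2\eta\omega_kG_k$. Hence

$$V_{k+1}\le(1+3\epsilon)(1-2\eta\omega_k)G_k+(1-\chi\epsilon)\Delta_k.$$

Call $k$ bad if $\omega_k<(e\kappa)^{-8/\chi}$. If $k$ is not bad, then $2\eta\omega_k\ge4\epsilon$ by (3.1), and so $V_{k+1}\le(1-\chi\epsilon)V_k$. If $k$ is bad, we still have $V_{k+1}\le(1+3\epsilon)V_k$.

By (2.2), at most $\chi(k+\psi_0)/8$ of the first $k$ indices are bad. Therefore

$$V_k\le V_0\exp\big(-\chi\epsilon k+4\epsilon\cdot\chi(k+\psi_0)/8\big)=V_0\exp\big(-\chi\epsilon(k-\psi_0)/2\big).$$

The conclusion follows from $\Delta\ge\ell_-|\lambda-\lambda_*|^2/2$, from (2.1), and from the Lipschitz continuity of $x(\lambda)$. For the last statement use $\ell_+\le|N|^2/\mu$ and the lower bound on $\chi$. $\square$

The constants are very conservative. Note, however, that if $c\varrho^2\ge M$ then $\chi\ge\frac12$ and $c\ell_+\le1$. For large $c$ it is thus enough to damp (1.7) by a factor that depends only on $\kappa$, $\sigma$ and $\beta$.

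For the other two updates we use

$$\Phi(x)=G(x,\lambda_*),\qquad\Phi_k=\Phi(x_k),\qquad w_k=N(\lambda_{k+1}-\lambda_*).$$

Since $g$ is affine,

$$r_k=\nabla\Phi(x_k)+w_k,\qquad\Phi_{k+1}=\Phi_k-\delta_k-w_k^ts_k. \tag{3.2}$$

THEOREM 3.2. *If $c\varrho^2\ge44\kappa^2M/(\sigma^2\beta)$, then the DMM with the projection update (1.8) is globally and r-linearly convergent.*

*Proof.* Let $\epsilon=M/(\mu+c\varrho^2)$. The hypothesis gives $2\epsilon/\sigma\le\eta/(8e\kappa)$, and in particular $\epsilon\le\frac14$.

The vector $-w_k$ is the orthogonal projection of $\nabla f(x_k)-\nabla f(x_*)$ on the range of $N$. This range is invariant under $A$, and the eigenvalues of $A$ on it are at least $\mu+c\varrho^2$. Moreover

$$|\nabla f(x_k)-\nabla f(x_*)|^2\le2M\big(f(x_k)-f(x_*)-\nabla f(x_*)^t(x_k-x_*)\big)\le2M\Phi_k.$$

Thus $\|w_k\|_*^2\le2\epsilon\Phi_k$. By (2.1) and (3.2),

$$\|r_k\|_*^2\ge2(1-\sqrt\epsilon)^2\Phi_k\ge\Phi_k/2.$$

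By (2.3),

$$|w_k^ts_k|\le\|w_k\|_*\sqrt{2\delta_k/\sigma}\le\delta_k/2+2\epsilon\Phi_k/\sigma.$$

Substituting in (3.2) and using (2.3) again gives $\Phi_{k+1}\le(1-\eta\omega_k/4+2\epsilon/\sigma)\Phi_k$. Now (2.2) yields

$$\Phi_k\le\Phi_0\exp\Big(-\frac{\eta(k-2\psi_0)}{8e\kappa}\Big).$$

Hence $x_k-x_*$ and $w_k$ tend to zero r-linearly. $\square$

THEOREM 3.3. *For every $c\ge0$ and every start, the DMM with the Newton update (1.10) gives $x_k\to x_*$ r-linearly.*

The convergence of the multipliers is proved in Section 5.

*Proof.* The update gives $N^td_k=-g(x_k)$, so $g(x_{k+1})=(1-\alpha_k)g(x_k)$. Write $x_k-x_*=u_k+v_k$, where $N^tu_k=0$ and $v_k$ is $A$-orthogonal to the null space of $N^t$. Since $v_k$ depends linearly on $g(x_k)$, we have $v_{k+1}=(1-\alpha_k)v_k$. With $\rho_k=\|v_k\|$, Lemma 2.1 gives

$$\rho_k^2\le\rho_0^2\exp\Big(-2\beta\sum_{j<k}\omega_j\Big)\le Ce^{-\eta k/2}. \tag{3.3}$$

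Let $\epsilon=\eta/(4e\kappa)$. As $w_k$ lies in the range of $N$, we have $w_k^ts_k=-\alpha_kw_k^tv_k$. By (3.2), (2.1), (2.4) and $\alpha_k\le1$,

$$|w_k^ts_k|\le\alpha_k\|r_k\|_*\rho_k+\sqrt{2\kappa\Phi_k}\,\rho_k\le\delta_k/2+\epsilon\Phi_k+C(k+1)\rho_k^2.$$

Uniform convexity and $w_k^tu_k=0$ give

$$\Phi_k\le r_k^tu_k-\tfrac12\|u_k\|^2+\nabla\Phi(x_k)^tv_k\le\tfrac12\|r_k\|_*^2+\tfrac12\Phi_k+\kappa\rho_k^2.$$

Thus $\delta_k\ge\eta\omega_k(\Phi_k-2\kappa\rho_k^2)$, and (3.2) becomes

$$\Phi_{k+1}\le e^{\epsilon-\eta\omega_k/2}\,\Phi_k+C(k+1)\rho_k^2. \tag{3.4}$$

By (2.2), $\sum_{j<i<k}\omega_i\ge(k-\psi_0)/(e\kappa)-(j+1)$. So for $-1\le j<k$,

$$\prod_{j<i<k}e^{\epsilon-\eta\omega_i/2}\le Ce^{-\epsilon k+\eta j/2}.$$

Iterating (3.4) and using (3.3), we obtain $\Phi_k\le C(k+1)^2e^{-\epsilon k}$. $\square$

**4. Cycling.** Our first example is a quadratic plus a smoothed absolute value. Fix any even $F\in C^\infty(R)$ with $F''\ge1$ and

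$$F'(\tau)=\tau+1\quad\text{for }\tau\ge1/100.$$

The problem

$$\text{minimize }\tfrac12\nu^2+F(\tau)\quad\text{subject to }\nu=0 \tag{4.1}$$

satisfies A1-A3.

THEOREM 4.1. *Let $\sigma\le1/30$. For every sufficiently large $c$, the DMM with the Hestenes-Powell update (1.7) has a cycle of period four on problem (4.1). The unit step is accepted at every iteration.*

*Proof.* Put $\xi=\sqrt{1+c}\,\nu$ and divide the multiplier by $\sqrt{1+c}$. Then

$$L=\tfrac12\xi^2+\lambda\xi+F(\tau),\qquad\lambda_{k+1}=\lambda_k+\gamma\xi_k,\qquad\gamma=\frac c{1+c}. \tag{4.2}$$

We construct the cycle for all $\gamma$ near 1. Everything will depend continuously on $\gamma$, so strict inequalities need only be checked at $\gamma=1$.

*The parameters.* Consider the equations

$$X^2+Z^2=\gamma^2+(2-\gamma)^2,\qquad XZ-3X^2=2(1-\gamma)(2+\gamma). \tag{4.3}$$

At $\gamma=1$ they have the solution $X=1/\sqrt5$, $Z=3X$. The Jacobian there is $20X^2\neq0$, so the solution continues to all $\gamma$ near 1. Put

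$$u=\frac{\gamma+X}4,\quad u'=\frac{\gamma-X}4,\quad v=\frac{2-\gamma-Z}4,\quad v'=\frac{2-\gamma+Z}4,$$

and let $(P,P',Q,Q')=(u,u',v,v')+(\frac12,\frac12,\frac12,\frac12)$. These four numbers are positive, and $v\ne0$. The first equation in (4.3) and $u+u'+v+v'=1$ give

$$uu'+vv'=0,\qquad PP'+QQ'=1. \tag{4.4}$$

With rows and columns indexed by 0 and 1, define

$$Y=\begin{pmatrix}QP'&P'(P-1)\\P(1-P')&PQ'\end{pmatrix}.$$

Expanding with (4.4), and then using the second equation in (4.3), we find

$$\begin{aligned}v'Y_{00}+uY_{01}-u'Y_{10}+vY_{11}&=-2uu'+\tfrac12(u^2+u'^2+uv+u'v')+\tfrac14(1-\gamma)\\&=\tfrac1{16}\big(3X^2-XZ+2(1-\gamma)(2+\gamma)\big)=0.\end{aligned} \tag{4.5}$$

Define $\hat n=(\hat n_0,\hat n_1)^t$ by

$$\hat n_0=\Big(\frac{uY_{00}+vY_{10}}{u+u'}\Big)^{1/2},\qquad\hat n_1=\frac{u'\hat n_0}v,$$

and let $T=Y-\hat n\hat n^t$. At $\gamma=1$,

$$\hat n_0^2=\frac{1-X}4,\qquad\hat n_0\hat n_1=-\frac X2,\qquad\hat n_1^2=\frac{1+X}4,$$

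$$T=\begin{pmatrix}\frac7{20}-\frac X2&-\frac15+\frac{3X}4\\[2pt]\frac15+\frac{3X}4&\frac7{20}+\frac X2\end{pmatrix}\approx\begin{pmatrix}.12639&.13541\\.53541&.57361\end{pmatrix}.$$

For all $\gamma$ near 1 we have $(u,v)T=0$. The first entry vanishes by the definition of $\hat n$, and the second by (4.4) and (4.5). So $T$ has rank one.

*The iterates.* Put

$$t=\frac{T_{01}-T_{00}}{T_{01}+T_{00}},\qquad p=\frac{T_{10}-T_{00}}{T_{10}+T_{00}},\qquad\tau_0=\frac{1-p}{p-t},\qquad\tau_1=t\tau_0.$$

At $\gamma=1$ we have $\tau_0\approx.6545$ and $\tau_1\approx.0225$, both greater than $1/100$. Hence $p_i:=F'(\tau_i)=\tau_i+1$, and $p_1=p\,p_0$. Let

$$w=(\tau_1-\tau_0,\,-\tau_0-\tau_1)^t,\qquad z=(p_1-p_0,\,-p_0-p_1)^t.$$

These are negative multiples of the first row and the first column of $T$, respectively. So $zw^t=\Theta T$ for some $\Theta>0$, and $uz_0+vz_1=0$. Put $n_i=\sqrt\Theta\,\hat n_i$ and

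$$x_0=\big(-\tfrac12(n_0+n_1),\,\tau_0\big),\quad x_1=\big(\tfrac12(n_0-n_1),\,\tau_1\big),\quad\lambda_0=\tfrac\gamma2n_1,\quad\lambda_1=-\tfrac\gamma2n_0.$$

Continue by $x_{k+2}=-x_k$ and $\lambda_{k+2}=-\lambda_k$. By symmetry it is enough to check iterations 0 and 1.

The multiplier update in (4.2) holds by inspection. Also $s_i=(n_i,w_i)$ and $y_i=(n_i,z_i)$, so

$$y_i^ts_j=\Theta Y_{ij}. \tag{4.6}$$

From $vn_1=u'n_0$, $uz_0+vz_1=0$ and (4.4) we get

$$uy_0+vy_1=(\tfrac\gamma2n_0,\,0),\qquad u'y_1-v'y_0=(\tfrac\gamma2n_1,\,0).$$

Since $r_i=(\xi_i+\lambda_{i+1},\,p_i)$, it follows that

$$-r_0=Py_0+Qy_1,\qquad-r_1=P'y_1-Q'y_0. \tag{4.7}$$

*The matrices.* We have $\det Y=PP'(2-P-P')$ and $2-P-P'=1-\gamma/2>0$. So $S=(s_0\ s_1)$ is invertible by (4.6). Define $B_0$ and $B_1$ by

$$B_0s_0=-r_0,\quad B_0s_1=y_1,\qquad B_1s_0=y_0,\quad B_1s_1=-r_1.$$

By (4.4), (4.6) and (4.7),

$$S^tB_0S=\Theta P\begin{pmatrix}Q&1-P'\\1-P'&Q'\end{pmatrix},\qquad S^tB_1S=\Theta P'\begin{pmatrix}Q&P-1\\P-1&Q'\end{pmatrix}.$$

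The determinants are $\Theta^2P\det Y$ and $\Theta^2P'\det Y$, so both matrices are symmetric positive definite. Furthermore

$$\frac{y_0^ts_0}{s_0^tB_0s_0}=\frac{P'}P=\frac{\det B_1}{\det B_0},\qquad\frac{y_1^ts_1}{s_1^tB_1s_1}=\frac P{P'}=\frac{\det B_0}{\det B_1}.$$

By Lemma 2.3, the BFGS update takes $B_0$ to $B_1$ and $B_1$ back to $B_0$. By construction $d_i=s_i$.

*The line search.* Since $F'$ is affine on $[\tau_1,\tau_0]$, we have $F(\tau_0)-F(\tau_1)=z_1w_0/2=\Theta T_{10}/2$. Hence

$$\delta_0=\tfrac\Theta2(\gamma\hat n_0^2+\hat n_0\hat n_1+T_{10}),\qquad\delta_1=\tfrac\Theta2(\gamma\hat n_1^2-\hat n_0\hat n_1-T_{10}).$$

At $\gamma=1$ these equal $9\Theta/40$ and $\Theta/40$. On the other hand,

$$-r_0^ts_0=\Theta PQ<.36\,\Theta,\qquad-r_1^ts_1=\Theta P'Q'<.70\,\Theta.$$

Both unit steps therefore satisfy (1.6) strictly with $\sigma=1/30$. $\square$

Adding the usual curvature condition to the line search does not remove this cycle. The ratios $(r_i+y_i)^ts_i/r_i^ts_i$ are $1-P'/P\approx.26$ and $1-P/P'\approx-.35$, so the steps satisfy the strong Wolfe condition with constant $.4$.

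An exact line search does not guarantee convergence either. In the next example the problem depends on $c$.

PROPOSITION 4.2. *For each $c>0$ there is a problem satisfying A1-A3, with $n=m=2$, on which the DMM with update (1.7) and exact line searches has a cycle of period five.*

*Proof.* Identify $R^2$ with the complex plane, and let $g(x)=x$ and $z=e^{2\pi i/5}$. Scaling $f$, $c$, $\lambda$ and $B$ together preserves the iteration, so one value of $c$ suffices. Take

$$c=2\sin^2\tfrac\pi5-\tfrac23\cos^2\tfrac\pi5\approx.2546,\qquad a=1-\tfrac i3\cot\tfrac\pi5.$$

Direct substitution gives

$$a(z-1)+cz+\bar a(z-1)^2=0. \tag{4.8}$$

At $x_k=z^k$ prescribe $f=0$ and $\nabla f=(a-c)z^k$. The hypothesis of Lemma 2.4 amounts to $|\arg(a-c)|<\pi/5$. This holds because the tangents of the two angles are about $.616$ and $.727$.

Let $\lambda_k=cz^k/(z-1)$, so that (1.7) holds. Then $y_k=as_k$, and $r_k=-\bar as_k$ by (4.8). Define $B_k$ by $B_ks_{k-1}=as_{k-1}$ and $B_ks_k=\bar as_k$.

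In the basis $s_{k-1},s_k$ the form $B_k/|z-1|^2$ has unit diagonal, and both off-diagonal entries equal $\operatorname{Re}(\bar az)\approx-.127$. So $B_k$ is symmetric positive definite, with determinant independent of $k$. Since $y_k^ts_k=s_k^tB_ks_k$, Lemma 2.3 gives (1.5). Finally $d_k=s_k$ and $(r_k+y_k)^ts_k=0$, so the unit step is the exact minimizer. $\square$

We turn to the Buys update. Here a run of short steps lets the multiplier accumulate, and one long step then undoes the progress made.

THEOREM 4.3. *There are a factor $\beta\in(.03,.04)$ and a problem satisfying A1-A3, with $n=3$ and $m=1$, such that for every $c\ge0$ and every $\sigma\le1/5$ the DMM with the Buys update (1.9) has a cycle of period fourteen.*

*Proof.* We take $f=\frac12\nu^2+\varphi(\tau,\zeta)$ and $g=\nu$. After the scaling used in (4.2),

$$L=\tfrac12\xi^2+\lambda\xi+\varphi(\tau,\zeta),\qquad\lambda_{k+1}=\lambda_k+\xi_k/(B_k^{-1})_{11},$$

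and $c$ has disappeared. We first build a cycle in the $(\xi,\tau)$ plane with prescribed step lengths. The variable $\zeta$ is then used to make the line search select them.

*The parameters.* For $\theta\in[.96,.97]$ let $m_{-1}=-1$, $m_0=0$ and $m_{j+1}=\theta(2m_j-m_{j-1})$. Thus

$$m_4=8\theta^4-4\theta^3,\qquad m_5=16\theta^5-12\theta^4+\theta^3.$$

On this interval $m_0,\dots,m_4<3.5$ and $m_5>3.7$. Put

$$K=m_5,\qquad E=m_5-m_4,\qquad a=\frac{K+E}{1+E}>1.$$

The function $\theta^5(a-1)^2-a$ is about $-.065$ at $\theta=.96$ and about $.192$ at $\theta=.97$. Fix a zero $\theta$ between them and let $\beta=1-\theta$. Then $a+1/a=2+\theta^{-5}$, which gives $2.8<a<2.9$.

Since $(a-1)(K-1)>9/2$, there is an $\epsilon\in(0,\frac12)$ with

$$\frac{(a-1)\epsilon}{(1+\epsilon)^2}=\frac1{K-1}.$$

Let $p=(K+E)\sqrt{\epsilon/a}$ and $h=(a-1)p/2$. In the plane we replace $\varphi$ by $\tilde F(\tau)=\frac12\tau^2+h|\tau|$.

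*The planar cycle.* Put $B_0=I$ and

$$x_0=(E,\,p-h),\qquad x_1=(-K,\,-h),\qquad\lambda_0=K-E,\qquad\lambda_1=K,\qquad\lambda_2=1,$$

$$x_{2+j}=(m_{j-1}-m_j,\ h-\theta^{j-5}p),\qquad\lambda_{3+j}=-m_j\qquad(0\le j\le5).$$

Then $x_7=-x_0$ and $\lambda_7=-\lambda_0$. We continue by changing signs every seven steps. Note that

$$-h=\tau_1<\tau_2<\dots<\tau_7=-\tau_0<0. \tag{4.9}$$

At $k=0$ we have $\lambda_1=\lambda_0+\xi_0$ and $r_0=(K+E,\,p)=-s_0$, so the step length is 1. Also $y_0=-(K+E,\,ap)$. The inverse form of (1.5) is

$$B_{k+1}^{-1}=\Big(I-\frac{s_ky_k^t}{y_k^ts_k}\Big)B_k^{-1}\Big(I-\frac{y_ks_k^t}{y_k^ts_k}\Big)+\frac{s_ks_k^t}{y_k^ts_k}. \tag{4.10}$$

It gives $(B_1^{-1})_{11}=1+(a-1)\epsilon/(1+\epsilon)^2=K/(K-1)$.

At $k=1$ the Buys update therefore produces $\lambda_2=1$. Then $r_1=(1-K,\,-2h)=(1-1/a)y_0$, so $d_1=-(1-1/a)s_0=x_2-x_1$. The step length is again 1. By (4.9), $y_1=s_1$. As $s_1$ is parallel to $s_0$, the second BFGS update cancels the first, and $B_2=I$.

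For $k=2+j$ with $0\le j\le4$ we again have $y_k=s_k$, so the matrix remains $I$. The multipliers satisfy $\lambda_{k+1}=\lambda_k+\xi_k$. Moreover $r_k=(m_{j-1}-2m_j,\ \tau_k-h)$, and hence

$$x_k+\beta d_k=x_{k+1},\qquad x_k+d_k=(m_j,\,h). \tag{4.11}$$

All seven steps satisfy (1.6). For $k=0$ we have $\tilde F(\tau_1)-\tilde F(\tau_0)=a(a-2)p^2/2$, so

$$\frac{\delta_0}{-r_0^ts_0}=\frac{1-(a-2)\epsilon}{2(1+\epsilon/a)}>\frac15.$$

For $1\le k\le6$ the step lies in the half plane $\tau<0$, where $L$ has Hessian $I$, and $|s_k|^2\le-r_k^ts_k$. Hence $\delta_k\ge-r_k^ts_k/2$.

*The third variable.* It remains to have the unit steps in (4.11) rejected. Let $J(\xi,\tau)=(\xi,\tau,\xi)$. Replace $x_k$ by $Jx_k$, and replace $B_k^{-1}$ by the positive definite matrix $JB_k^{-1}J^t+e_3e_3^t$.

At the fourteen points $(\tau,\zeta)=(\tau_k,\xi_k)$ prescribe

$$\varphi=\tilde F(\tau_k),\qquad\nabla\varphi=(\tilde F'(\tau_k),\,0).$$

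The new gradients and gradient differences are $(r_k,0)$ and $(y_k,0)$. Consequently the new directions are $Jd_k$, the entries $(B_k^{-1})_{11}$ and the decreases $\delta_k$ are unchanged, and (4.10) still holds.

The $\tau_k$ are distinct and $\tilde F$ is strictly convex, so the data satisfy the hypothesis of Lemma 2.4. By (4.9), the convex hull of the fourteen points meets the lines $\tau=\pm h$ only at $\pm(h,K)$. The trial points $\pm(h,m_j)$, $0\le j\le4$, thus lie outside it.

Lemma 2.4 now gives a $\varphi$ so large at these trial points that the unit step increases $L$. The line search rejects it and accepts $\beta$. $\square$

**5. Superlinear convergence.** We finish by showing that the line search is eventually inactive in all the cases of Section 3, and by completing the result for the Newton update.

THEOREM 5.1. *Suppose that the DMM, with any multiplier update, gives $x_k\to x_*$ r-linearly. Then $B_k$ and $B_k^{-1}$ are bounded, $\lambda_k\to\lambda_*$, and $\alpha_k=1$ for all large $k$.*

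*Proof.* Let $A_*=\nabla^2f(x_*)+cNN^t$. By A3, Lemma 2.2 applies to the nonzero steps. It gives the bounds on the matrices and $(B_k-A_*)d_k=o(|d_k|)$.

By (2.6), $\alpha_k$ is then bounded away from zero. Hence $d_k\to0$ and $r_k=-B_kd_k\to0$. Now (3.2) gives $N(\lambda_{k+1}-\lambda_*)\to0$, so $\lambda_k\to\lambda_*$.

Finally, the decrease in $L$ produced by a unit step is

$$d_k^tB_kd_k-\tfrac12d_k^tA_*d_k+o(|d_k|^2)=\big(\tfrac12+o(1)\big)\,d_k^tB_kd_k.$$

Since $\sigma<\frac12$, the unit step is eventually accepted. $\square$

COROLLARY 5.2. *For every $c\ge0$, the DMM with the Newton update (1.10) is globally convergent. The iterates are feasible after finitely many steps, and $x_k\to x_*$ q-superlinearly.*

*Proof.* Global convergence follows from Theorems 3.3 and 5.1. The first unit step gives $g(x_{k+1})=0$, and feasibility persists.

For large $k$ we have $\alpha_k=1$. With $w_k$ as in (3.2), it follows that

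$$\nabla\Phi(x_{k+1})+w_k=y_k-B_ks_k=o(|s_k|).$$

Feasibility gives $w_k^t(x_{k+1}-x_*)=0$. Therefore

$$\|x_{k+1}-x_*\|^2\le\nabla\Phi(x_{k+1})^t(x_{k+1}-x_*)\le o(|s_k|)\,\|x_{k+1}-x_*\|.$$

Thus $|x_{k+1}-x_*|=o(|s_k|)$, which implies $|x_{k+1}-x_*|=o(|x_k-x_*|)$. $\square$

One entry of the table in Section 1 remains open. We do not know whether the lower bound on $c$ in Theorem 3.2 can be replaced by $c>0$.
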